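# Sharp Thresholds for Reward Imputation in Contextual Batched Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward imputation fills in the rewards of non-executed actions with the learner's own predictions and refits a ridge regression on observed and imputed data together. We ask how much imputed data this loop can absorb. Suppose that the imputed Gram matrix is always at most $\rho$ times the observed one, and that the contexts in $\mathbb R^d$ are otherwise arbitrary. If $\rho<\tan^2\frac{\pi}{4d}$, the estimator keeps the confidence radius of ridge regression up to a constant, for every discount parameter. Without discounting, this threshold is sharp, even for well-conditioned designs. Above a second sharp threshold, $\tan^2\frac{\pi}{4d-2}$, the estimator can diverge although every observed reward is exact. Both thresholds come from one formula. Writing $\rho=\tan^2\phi$, the worst-case squared error exceeds the ridge rate by the smallest observed eigenvalue raised to the power $-\cos(2d\phi)/\cos((2d-2)\phi)$, from the first threshold until this exponent becomes infinite. The tolerable share of self-labeled data, known to be one half in mean estimation, is thus about $\pi^2/(16d^2)$ in regression. We also give a rule for the imputation rate that yields an explicit regret bound.

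## 1 Introduction

In contextual batched bandits (CBB), an agent uses a fixed policy throughout an episode and then receives the rewards of the executed actions (Han et al., 2020). Zhang et al. (2023) proposed to label each context for the non-executed actions as well, using the current reward models. These labels are stored and reused in later regressions. Their method is called PUIR, and its sketched version SPUIR.

Their confidence bound contains an imputation bias $C_{\rm Imp}$, which also enters the exploration parameter and the regret bound. This constant is asserted to exist but is not quantified. It is hard to control because the error of each estimate becomes label error for all later estimates.

The scalar case suggests that imputation is safe as long as observed data outweigh imputed data. This leads to our question: *if the observed data dominate in every direction and at all times, by how much must they dominate?* Our contributions are as follows.

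(1) We attach $d$ angles to the observed and imputed Gram matrices. If their sum stays below $\pi/4$ by a fixed margin, imputation costs only an explicit constant factor, for adaptive contexts and any discount (Theorem 1).

(2) For undiscounted imputation, we determine the worst-case error exponent for every $d\ge2$ and every ratio $\rho$ (Theorems 2 and 3). In particular, no positive ratio prevents divergence in all dimensions.

(3) We turn the angle condition into a computable schedule for the imputation rate, with a regret bound that has no unspecified constant (Corollary 1).

**Related Work.** Chou et al. (2015) used pseudo-rewards for unplayed actions in sequential linear bandits. The recursion studied here is that of Zhang et al. (2023).

The closest quantitative results concern model collapse. Gerstgrasser et al. (2024) showed that accumulating self-generated labels keeps the error of linear regression bounded when the covariate distribution is fixed; see also Dey and Donoho (2024). Wang et al. (2026) studied accumulation together with fresh real data. For mean estimation with a synthetic share $q$, Amin et al. (2026) and Turgeman and Tirer (2026) found a phase transition. The squared error is of order $1/n$ for $q<1/2$ and of order $n^{-2(1-q)}$ for $q>1/2$, in every dimension, and it never diverges. Our formula reproduces these exponents at $d=1$. To our knowledge, the dependence on dimension, the divergence, and the exact exponent for varying designs are new.

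Several tools are borrowed. Summing one contribution per mode, and attaining the sum with widely separated time scales, are ideas from time-invariant model reduction (Enns, 1984; Glover, 1984). Sums of angles appear there in the work of Vinnicombe (2001). Our potential uses the matrix geometric mean (Pusz and Woronowicz, 1975), and we differentiate it as in the theory of Löwner (1934). The confidence radius is modeled on that of Abbasi-Yadkori et al. (2011).

## 2 Problem Formulation and Analysis

Let $\|x\|_P^2=x^\top Px$, let $\preceq$ be the positive semidefinite order, and let $\mathbf 1$ be the all-ones vector. The matrix $E_{jj}$ has a single nonzero entry, equal to 1, at position $(j,j)$.

**Protocol.** There are $M$ actions. Each episode $n=0,1,\dots$ has $B$ steps with contexts $s\in\mathbb R^d$, $\|s\|_2\le1$, which may depend on earlier episodes. Executing action $A$ gives the reward $\langle\theta_A^*,s\rangle+\xi$. The noise $\xi$ is centered and $\sigma$-sub-Gaussian given the earlier episodes, the contexts and the agent's choices in the current episode, and all earlier noises.

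**Reward imputation.** Fix one action and drop its subscript. The rows of $S_n$ are the contexts of episode $n$ at which it is executed, and $R_n$ holds their rewards. The rows of $\widehat S_n$ are the remaining contexts. Let $\lambda>0$ be the regularization parameter, $\gamma\in(0,1]$ the imputation rate, and $\eta\in(0,1]$ the discount parameter. Put $G_n=\gamma\widehat S_n^\top\widehat S_n$. Starting from $V_0=\lambda I$, $F_0=0$ and $b_0=f_0=0$, define

$$
\begin{aligned}
V_{n+1}&=V_n+S_n^\top S_n, & b_{n+1}&=b_n+S_n^\top R_n,\\
F_{n+1}&=\eta F_n+G_n, & f_{n+1}&=\eta f_n+G_n\bar\theta_n,\\
\Psi_n&=V_n+F_n, & \bar\theta_n&=\Psi_n^{-1}(b_n+f_n).
\end{aligned}\tag{1}
$$

For $\eta=1$ this is the imputation regularized ridge regression of Zhang et al. (2023). For $\eta<1$ it is the discounted variant used in PUIR. Our benchmark is the ridge estimator and its squared confidence radius,

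$$\hat\theta_n=V_n^{-1}b_n,\qquad \beta_n^2=\lambda\|\theta^*\|_2^2+2\sigma^2\log\frac{\det(V_n/\lambda)}{\delta}.$$

We write $\mu_n=\lambda_{\min}(V_n)$, so the ridge bound on the squared Euclidean error is $\beta_n^2/\mu_n$.

**Imputation ratio.** A run has *imputation ratio at most $\rho$* if

$$F_{n+1}\preceq\rho V_n\qquad\text{for all }n.\tag{2}$$

This compares the imputed data with the observed data that were available when the labels were imputed. We always write $\rho=\tan^2\phi$ with $\phi\in(0,\pi/2)$. The corresponding share of imputed data is $q=\rho/(1+\rho)=\sin^2\phi$.

**Imputation angles.** The *angles* and the *total angle* of a pair $(V,F)$ are

$$\phi_i=\arctan\sqrt{\lambda_i(V^{-1}F)},\qquad \Theta(V,F)=\sum_{i=1}^d\phi_i .$$

By the min–max principle, the ordered angles increase with $F$ and decrease with $V$. Condition (2) says that every angle of $(V_n,F_{n+1})$ is at most $\phi$.

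## 3 Theoretical Analysis

We first give a condition under which imputation is harmless, and then determine what happens when it fails. The proofs are in Appendix A.

**Theorem 1 (Confidence Bound under a Small Total Angle).** *Let $d\ge1$ and $\eta\in(0,1]$. Let each $G_n\succeq0$ in (1) be any matrix chosen before the rewards of episode $n$. Suppose that $\Theta(V_n,F_{n+1})\le\Theta_0<\pi/4$ for all $n$. Then, with probability at least $1-\delta$, for all $n$,*

$$\|\bar\theta_n-\theta^*\|_{\Psi_n}^2\le\frac{2\beta_n^2}{\cos2\Theta_0}.$$

*In particular, this holds with $\Theta_0=d\phi$ if the imputation ratio is at most $\rho<\tan^2\frac{\pi}{4d}$.*

**Remark 1 (Role of the Dimension).** If every context lies on a coordinate axis, (1) splits into $d$ scalar recursions. Theorem 1 then applies to each of them for every $\rho<1$. The smaller thresholds below are caused by Gram matrices that do not commute.

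For $d\ge2$, define

$$
\alpha_d(\rho)=\begin{cases}
0, & \phi\le\frac{\pi}{4d},\\[2pt]
-\dfrac{\cos(2d\phi)}{\cos((2d-2)\phi)}, & \frac{\pi}{4d}<\phi<\frac{\pi}{4d-4},\\[6pt]
\infty, & \phi\ge\frac{\pi}{4d-4}.
\end{cases}
$$

On the middle range, $\alpha_d$ increases continuously from $0$ to $\infty$.

**Theorem 2 (Upper Bound on the Error Exponent).** *Let $d\ge2$, $\eta=1$ and $a>\alpha_d(\rho)$. There is $C_0=C_0(d,\rho,a)$ with the following property. If the imputation ratio is at most $\rho$, then with probability at least $1-\delta$, for all $n$,*

$$\mu_n\|\bar\theta_n-\theta^*\|_2^2\le\|\bar\theta_n-\theta^*\|_{\Psi_n}^2\le C_0\,(\mu_n/\lambda)^a\,\beta_n^2 .$$

**Theorem 3 (Matching Lower Bound).** *Let $d\ge2$, $\eta=1$ and $\rho>\tan^2\frac{\pi}{4d}$, and fix any $B$, $\gamma$ and $\lambda$. Each statement below holds for some $c>0$, some unit vector $\theta^*$, and some deterministic sequence of contexts and actions with imputation ratio at most $\rho$ and noiseless rewards.*

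1) *Given $0<a<\alpha_d(\rho)$, there are infinitely many $n$ with*
$$\mu_n\ge n^c\qquad\text{and}\qquad\|\bar\theta_n-\theta^*\|_2^2\ge\mu_n^{a-1}.$$

2) *All eigenvalues of $V_n$ are of order $n$, and $\|\bar\theta_n-\theta^*\|_2^2\ge n^{c-1}$ for infinitely many $n$.*

*With centered noise, the same bounds hold for the mean squared error.*

**Remark 2 (Two Thresholds).** The worst-case exponent of $\mu_n$ in the squared error is therefore exactly $\alpha_d(\rho)-1$. Since

$$\cos(2d\phi)+\cos((2d-2)\phi)=2\cos((2d-1)\phi)\cos\phi,$$

this exponent changes sign at $\phi=\pi/(4d-2)$. Put $\rho_1=\tan^2\frac{\pi}{4d}$ and $\rho_2=\tan^2\frac{\pi}{4d-2}$.

- For $\rho<\rho_1$, the ridge rate is preserved.
- For $\rho_1<\rho<\rho_2$, the rate can be polynomially slower. The estimator is still consistent whenever $\mu_n$ grows at least like a power of $n$.
- For $\rho>\rho_2$, the error can be polynomially large in $n$, even though $\mu_n\to\infty$ and the rewards are exact.

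Table 1: The two thresholds for the imputation ratio.

| $d$ | $\rho_1$ (loss of the ridge rate) | $\rho_2$ (divergence) |
|---|---|---|
| 2 | $3-2\sqrt2\approx0.172$ | $1/3$ |
| 5 | $0.0251$ | $0.0311$ |
| 50 | $2.47\times10^{-4}$ | $2.52\times10^{-4}$ |

**Remark 3 (Relationship to Mean Estimation).** At $d=1$ the middle formula reads $-\cos2\phi=2q-1$. This gives the exponent $-2(1-q)$ and the threshold $q=1/2$ of Amin et al. (2026) and Turgeman and Tirer (2026). In that case $\rho_2=\infty$, so divergence does not occur.

**Remark 4 (Discounting).** No bound that is uniform in $\eta\in(0,1)$ can improve on the threshold $\rho_1$. On the sequences of Theorem 3, discounting only decreases $F_n$, so (2) still holds. For each fixed $n$, the estimate $\bar\theta_n$ is continuous at $\eta=1$.

**Remark 5 (The Policy Can Produce These Actions).** Take $M=2$ and $\gamma=\eta=1$. Both actions then have the same $\Psi_n$, so their UCB bonuses cancel. The policy follows the sign of $\langle\bar\theta_{n,A_1}-\bar\theta_{n,A_2},s\rangle$. Break ties by the sign of the first nonzero coordinate of $s$. Replacing $s$ by $-s$ switches the chosen action, whereas the noiseless update for a given action does not depend on this sign. Suitable signs thus make the UCB policy itself generate the sequences of Theorem 3 for action $A_1$.

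## 4 Extensions

**Angle-Scheduled Imputation Rate.** The total angle depends only on Gram matrices, so the agent can enforce the hypothesis of Theorem 1. In episode $n$ it proceeds as follows.

1. At each context $s$, execute an action maximizing $\langle\bar\theta_{n,A},s\rangle+\omega\|s\|_{\Psi_{n,A}^{-1}}$.
2. For each action, take the largest $\gamma_n\in[0,\gamma]$ with $\Theta(V_n,\ \eta F_n+\gamma_n\widehat S_n^\top\widehat S_n)\le\pi/6$.
3. Update by (1) with $G_n=\gamma_n\widehat S_n^\top\widehat S_n$.

By induction and monotonicity of the angles, $\gamma_n=0$ is always feasible. Let $\mathrm{Reg}(N,B)$ be the sum, over the $T=NB$ steps of $N$ episodes, of the best expected reward minus the expected reward of the executed action.

**Corollary 1 (Regret Bound).** *Suppose that $\|\theta_A^*\|_2\le1$ for all $A$. Put $\mathcal L=d\log(1+T/(\lambda d))$ and $\omega=2\sqrt{\lambda+2\sigma^2(\mathcal L+\log(M/\delta))}$. For every $\eta\in(0,1]$, with probability at least $1-\delta$,*

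$$\mathrm{Reg}(N,B)\le2\omega\sqrt{2MT\mathcal L}+3BM\mathcal L=\widetilde O\big(d\sqrt{MT}+BMd\big).$$

The standard analysis of batched UCB without imputation gives the same order. The corollary thus certifies that this amount of imputation is safe, and it does not claim a gain.

**Sketched Imputation.** Sketching the imputed block by a matrix $\widehat C_n$ replaces $\widehat S_n$ by $\widehat C_n\widehat S_n$ in $G_n$. Theorem 1 allows any $G_n\succeq0$. Hence Corollary 1 holds for every such sketch, of any size, provided that step 2 uses the sketched matrix and the observed block is not sketched.

## 5 Conclusion and Limitations

A regression that is refitted on its own imputed labels is governed by the sum of its imputation angles. This makes the safe imputation ratio of order $d^{-2}$ and gives an exact error exponent above it.

The exponent is proved for $\eta=1$. For a fixed $\eta<1$, Theorem 1 applies but the true threshold may be larger. We do not determine subpolynomial factors, including those at the thresholds. The lower bounds are worst-case constructions whose exponent $c$ can be small, so they do not predict failure on stationary data.

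## A Detailed Proofs in Theoretical Analysis

Appendix A.1 proves a matrix inequality, and Appendix A.2 uses it to control a potential. Theorems 1 and 2 follow in Appendix A.3. Appendix A.4 proves Theorem 3 independently of these results, and Appendix A.5 proves Corollary 1.

### A.1 Trigonometric Cauchy Matrices

The determinant of $C$ below is a case of the classical Cauchy–Frobenius formula. We derive what we need directly.

**Lemma A.1 (Positivity).** *Let $\phi_1,\dots,\phi_d\in(0,\pi/4)$ be distinct. Put $t_i=\tan\phi_i$, $\Theta=\sum_i\phi_i$, $\Theta_j=\Theta-\phi_j$ for $1\le j\le d$, and*

$$K_{ik}=\frac1{\sin(\phi_i+\phi_k)},\qquad C_{ik}=\cot(\phi_i+\phi_k)=\frac{1-t_it_k}{t_i+t_k}.$$

*Then $K\succ0$, and the following hold.*

1) *If $\Theta<\pi/4$, then $C\succeq\cot(2\Theta)\,tt^\top$.*

2) *If $a\ge0$, $\Theta_j<\pi/4$ and $\Delta_j:=\cos2\Theta+a\cos2\Theta_j>0$, then*
$$X:=C+\frac{aE_{jj}}{(K^{-1})_{jj}}\succeq\frac{\Delta_j}{1+3a}\,tt^\top .$$

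*Proof of Lemma A.1.* We have $K_{ik}=\sec\phi_i\sec\phi_k\int_0^\infty e^{-(t_i+t_k)x}dx$. This is the Gram matrix of linearly independent functions, so $K\succ0$.

Let $U=\mathrm{diag}(e^{\mathrm i\phi_k})$. Then $C+\mathrm i\mathbf 1\mathbf 1^\top=UKU$. For any real matrix $Y$,

$$\det(Y+\mathrm i\mathbf 1\mathbf 1^\top)=\det Y+\mathrm i\,\mathbf 1^\top\mathrm{adj}(Y)\mathbf 1.$$

Hence the principal minor of $C$ on an index set $\mathcal I$ equals $\cos(2\sum_{k\in\mathcal I}\phi_k)\det K_{\mathcal I}$.

We treat both parts together, taking $a=0$ and any $j$ for part 1. Let $K_{-j}$ omit row and column $j$, so that $(K^{-1})_{jj}=\det K_{-j}/\det K$. Expanding in the $(j,j)$ entry gives

$$\det(X+\mathrm i\mathbf 1\mathbf 1^\top)=\big(e^{2\mathrm i\Theta}+ae^{2\mathrm i\Theta_j}\big)\det K .$$

Thus $\det X=\Delta_j\det K>0$. The principal minors that omit $j$ are positive because $\Theta_j<\pi/4$. By Sylvester's criterion, $X\succ0$. The same formulas give

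$$\mathbf 1^\top X^{-1}\mathbf 1=\frac{\sin2\Theta+a\sin2\Theta_j}{\Delta_j},\qquad \frac{(X^{-1})_{jj}}{(K^{-1})_{jj}}=\frac{\cos2\Theta_j}{\Delta_j}.$$

By the definition of $C$,

$$\mathrm{diag}(t)X+X\,\mathrm{diag}(t)=\mathbf 1\mathbf 1^\top-tt^\top+\frac{2at_jE_{jj}}{(K^{-1})_{jj}}.$$

Multiplying by $X^{-1}$ and taking traces yields

$$t^\top X^{-1}t=\frac{\sin2\Theta+a\sin2\Theta_j+2at_j\cos2\Theta_j}{\Delta_j}-2\sum_it_i .$$

This is at most $(1+3a)/\Delta_j$, and at most $\tan2\Theta$ when $a=0$. Finally, $X\succeq tt^\top/(t^\top X^{-1}t)$ by the Cauchy–Schwarz inequality. ∎

### A.2 The Potential and Its Properties

A *state* is a tuple $(V,b,F,f)$ with $V,F\succ0$. It determines $\Psi$, $\bar\theta$ and $\hat\theta$ as in Section 2. Put

$$e=\bar\theta-\hat\theta,\qquad u=\Psi e=f-F\hat\theta .$$

Let $H$ be the geometric mean of $V$ and $F$, that is, the unique positive definite solution of $HV^{-1}H=F$. The potential is

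$$L=e^\top(H+VH^{-1}V)\,e=u^\top(H+FH^{-1}F)^{-1}u.\tag{3}$$

Both expressions are invariant under invertible linear changes of the context coordinates. We can therefore use *canonical coordinates*, in which $V=I$, $H=\mathrm{diag}(t)$ and $F=H^2$, with $t_i=\tan\phi_i$. There both expressions equal $\sum_i(t_i+1/t_i)e_i^2$. In particular,

$$\|e\|_\Psi^2\le t_{\max}L,\qquad t_{\min}V\preceq H\preceq t_{\max}V.\tag{4}$$

We add each sample continuously, with a weight $w$ running from 0 to 1, and a dot denotes $d/dw$.

- An *observed move* adds $w(xx^\top,\,rx)$ to $(V,b)$. Its current residual is $\zeta=r-\langle\hat\theta,x\rangle$.
- An *imputed move* adds $w(xx^\top,\,xx^\top\bar\theta)$ to $(F,f)$. It changes neither $\bar\theta$ nor $\hat\theta$, and we set $\zeta=0$.

**Lemma A.2 (Drift).** *Along either move, $\dot H\succeq0$. Let $m\ge0$ be the largest number with $\dot H\succeq mH$.*

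1) *If $\Theta=\Theta(V,F)<\pi/4$, then $\dot L\le\tan(2\Theta)\,\zeta^2$.*

2) *Suppose that $d\ge2$, all angles are at most $\phi<\frac{\pi}{4d-4}$, $a\ge0$, and $\Delta:=\cos(2d\phi)+a\cos((2d-2)\phi)>0$. Then*
$$\dot L\le amL+\frac{1+3a}{\Delta}\,\zeta^2 .$$

*Proof of Lemma A.2.* Use the canonical coordinates of the current state. Differentiating $HV^{-1}H=F$ gives

$$\dot HH+H\dot H=\dot F+H\dot VH=pp^\top,$$

where $p=x$ for an imputed move and $p=Hx$ for an observed move. Hence

$$\dot H_{ik}=\frac{p_ip_k}{t_i+t_k}=(p_i\cos\phi_i)\,K_{ik}\,(p_k\cos\phi_k),\tag{5}$$

which is positive semidefinite. Put $y_i=p_ie_i/t_i$.

In an imputed move, $e$ and $V$ are constant. The first form in (3) gives

$$\dot L=e^\top(\dot H-H^{-1}\dot HH^{-1})e=-y^\top Cy.$$

In an observed move, $F$ is constant and $\dot{\hat\theta}=\zeta x$, so $\dot u=-\zeta Hp$. The matrix $\Omega=H+FH^{-1}F$ satisfies $\dot\Omega=\dot H-H\dot HH$ and $\Omega^{-1}u=H^{-1}e$. The second form in (3) gives

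$$\dot L=-y^\top Cy-2\zeta\,t^\top y.\tag{6}$$

So (6) holds for both moves. With $p$, $e$ and $\zeta$ fixed, the quantities (5), (6), $m$ and $L$ are continuous in $t$. By lowering the angles slightly, we may assume that they are distinct.

Part 1 follows from (6), Lemma A.1(1), and the inequality $-z^2/\kappa-2\zeta z\le\kappa\zeta^2$ for $\kappa>0$.

For part 2, choose $v$ with $v^\top Hv=1$ and $v^\top\dot Hv=m$. Since

$$\sum_it_iv_i^2L=L=\sum_i(t_i+1/t_i)e_i^2,$$

some index $j$ satisfies $v_j^2L\ge e_j^2/\sin^2\phi_j$. Every vector $z$ satisfies $z^\top Kz\ge z_j^2/(K^{-1})_{jj}$. With (5), this gives

$$mL\ge\frac{p_j^2\cos^2\phi_j\,v_j^2L}{(K^{-1})_{jj}}\ge\frac{y_j^2}{(K^{-1})_{jj}}.$$

Therefore $\dot L-amL\le-y^\top Xy-2\zeta\,t^\top y$, with $X$ as in Lemma A.1. We have $2\Theta\le2d\phi<\pi$ and $2\Theta_j\le(2d-2)\phi<\pi/2$, so $\Delta_j\ge\Delta$. Lemma A.1(2) and the same scalar inequality finish the proof. ∎

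**Lemma A.3 (Discounting).** *Keep $(V,b)$ fixed and replace $(F,f)$ by $(F',f')=(\eta F+G,\ \eta f+G\bar\theta)$, where $G\succeq0$. If $\Theta(V,F')<\pi/4$, then $L'\le L$.*

*Proof of Lemma A.3.* Take $V=I$. Then $L=e^\top g(F)e$ with $g(x)=x^{1/2}+x^{-1/2}$. We can pass from $\eta F$ to $F'$ by finitely many imputed moves, with an arbitrary fixed value of $e$. Lemma A.2(1) thus gives $g(F')\preceq g(\eta F)$.

The actual update has $u'=\eta u+Ge=(\eta I+F')e$. Hence $L'=e^\top k(F')e$, where

$$k(x)=\frac{(x+\eta)^2}{\sqrt x\,(1+x)}.$$

The eigenvalues of $F'$ lie in $(0,1)$. On this interval, the inequality $(x+\eta)^2\le\eta(x+1)^2+(1-\eta)x^2$ gives $k(x)\le\eta g(x)+(1-\eta)/2$. Since $\eta g(\eta x)\le\sqrt\eta\,g(x)$ and $g\ge2$, we obtain

$$L'\le\Big(\sqrt\eta+\frac{1-\eta}4\Big)L\le L.\qquad∎$$

From now on, each episode is processed as the update of $(F,f)$ followed by one observed move per observed sample.

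**Lemma A.4 (From Drift to Confidence).** *Run (1) from $F_0\succ0$ and $f_0=0$. Let $\Lambda\ge1$ be a function of $(V,F)$, let $a\ge0$, and put $\widetilde L=L/\Lambda^a$. Suppose that for a constant $\kappa$:*

- *the updates of $(F,f)$ do not increase $\widetilde L$;*
- *each observed move increases $\widetilde L$ by at most $\kappa\int_0^1\zeta^2dw$, whatever the value of its reward;*
- *$t_{\max}\le\kappa$ throughout.*

*Then, with probability at least $1-\delta$, for all $n$,*

$$\|\bar\theta_n-\theta^*\|_{\Psi_n}^2\le\big(1+t_{\max}^2+2\kappa t_{\max}\Lambda^a\big)\beta_n^2,$$

*where $t_{\max}$ and $\Lambda$ are evaluated at $(V_n,F_n)$.*

*Proof of Lemma A.4.* Let $Z=\|\hat\theta-\theta^*\|_V^2+\widetilde L/(2\kappa)$. Initially $Z=\lambda\|\theta^*\|_2^2$, and the updates of $(F,f)$ do not increase $Z$.

Consider an observed move with noise $\xi$ and initial residual $\zeta_0$. Primes denote values after the move. Put $\ell=x^\top V'^{-1}x=1-\det V/\det V'$. Since $\zeta=\zeta_0/(1+wx^\top V^{-1}x)$, we have $\int_0^1\zeta^2dw=(1-\ell)\zeta_0^2$.

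This integral is also the increase in the minimum of the ridge objective. The objective at $\theta^*$ increases by $\xi^2$. Their difference $\|\hat\theta-\theta^*\|_V^2$ therefore increases by $\xi^2-(1-\ell)\zeta_0^2$. It follows that

$$Z'-Z=c_2\xi^2+2c_1\xi+c_0\le\xi^2\qquad\text{for all real }\xi,\tag{7}$$

with coefficients determined before $\xi$ is drawn.

Here $c_2=\ell+\nu/(2\kappa)$, where $\nu\ge0$ is the coefficient of $\xi^2$ in $\widetilde L'$. The second hypothesis gives $\nu\le\kappa(1-\ell)$. Also $u'=u-\zeta_0FV'^{-1}x$, so in the canonical coordinates of the new state,

$$\nu\le\sum_i\frac{x_i^2t_i^3}{1+t_i^2}\le\kappa\ell .$$

Thus $\nu/(2\kappa)\le\frac12\min\{\ell,1-\ell\}\le\ell(1-\ell)$, and $1-c_2\ge(1-\ell)^2>0$. By (7), $c_0\le-c_1^2/(1-c_2)$.

If $\sigma=0$, then $Z$ never increases. Otherwise, write $\exp(c_2\xi^2/2\sigma^2)=\mathbb E_g\exp(\sqrt{c_2}\,g\xi/\sigma)$ for an independent standard Gaussian $g$. Conditionally on the past, sub-Gaussianity gives

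$$
\begin{aligned}
\mathbb E\exp\frac{Z'-Z}{2\sigma^2}&\le\exp\Big(\frac{c_0}{2\sigma^2}\Big)\,\mathbb E_g\exp\frac{(\sqrt{c_2}\,g+c_1/\sigma)^2}{2}\\
&=\frac1{\sqrt{1-c_2}}\exp\frac{c_0+c_1^2/(1-c_2)}{2\sigma^2}\le\frac{\det V'}{\det V}.
\end{aligned}
$$

So $\exp(Z/2\sigma^2)/\det V$ is a nonnegative supermartingale. By Ville's inequality, $Z_n\le\beta_n^2$ for all $n$ with probability at least $1-\delta$. By (4),

$$\|\bar\theta-\theta^*\|_\Psi\le\sqrt{1+t_{\max}^2}\,\|\hat\theta-\theta^*\|_V+\sqrt{2\kappa t_{\max}\Lambda^a}\,\sqrt{\widetilde L/(2\kappa)}.$$

The Cauchy–Schwarz inequality completes the proof. ∎

### A.3 Proofs of Theorems 1 and 2

Every intermediate state in episode $n$ has $V\succeq V_n$ and $F\preceq F_{n+1}$. The hypotheses on the angles therefore hold along all moves.

The potential requires $F\succ0$, which we arrange by a perturbation. Rerun (1) with the same $S_n$, $R_n$ and $G_n$, starting from $F_0=\varepsilon I$. Each angle increases by at most $\sqrt{\varepsilon/\lambda}$, so the hypotheses hold with a slightly larger $\Theta_0$ or $\phi$. The constants below are continuous in these parameters, and each $\bar\theta_n$ is continuous in $\varepsilon$. Along a sequence $\varepsilon\to0$, the perturbed bounds hold infinitely often with probability at least $1-\delta$, by Fatou's lemma. On that event the limiting bound holds for all $n$. It thus suffices to treat $F_0\succ0$.

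*Proof of Theorem 1.* By Lemmas A.2(1) and A.3, Lemma A.4 applies with $\Lambda=1$ and $\kappa=\tan2\Theta_0$. Put $x=\tan^2\Theta_0$, so that $t_{\max}^2\le x$. The resulting factor is at most

$$1+x+\frac{4x}{1-x}\le\frac{2(1+x)}{1-x}=\frac2{\cos2\Theta_0}.\qquad∎$$

*Proof of Theorem 2.* The condition $a>\alpha_d(\rho)$ implies the hypotheses of Lemma A.2(2). Define

$$\phi_*=\frac{\pi/2-(2d-2)\phi}4,\qquad\kappa=\max\Big\{\frac{1+3a}\Delta,\ \cot2\phi_*\Big\},\qquad\Lambda=\max\Big\{1,\ \frac{\lambda_{\min}(H)}{\lambda\tan\phi_*}\Big\},$$

where $\lambda_{\min}(H)$ is taken in the original coordinates. Note that $t_{\max}\le1\le\kappa$. Along a move, $\Lambda$ is Lipschitz and nondecreasing. We claim that $\frac{d}{dw}(L/\Lambda^a)\le\kappa\zeta^2$ for almost every $w$.

*Case $\Lambda>1$.* Where $\lambda_{\min}(H)$ is differentiable, its derivative equals $v^\top\dot Hv$ for a corresponding unit eigenvector $v$. Hence $\dot\Lambda\ge m\Lambda$, and Lemma A.2(2) gives

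$$\frac d{dw}\frac L{\Lambda^a}\le\frac{\dot L-amL}{\Lambda^a}\le\kappa\zeta^2 .$$

*Case $\Lambda=1$.* By (4), $\lambda t_{\min}\le\lambda_{\min}(H)\le\lambda\tan\phi_*$. So one angle is at most $\phi_*$, and

$$2\Theta\le(2d-2)\phi+2\phi_*=\pi/2-2\phi_*.$$

Lemma A.2(1) and $\dot\Lambda\ge0$ give the claim.

Since $\eta=1$, each update of $(F,f)$ consists of imputed moves, for which $\zeta=0$. Lemma A.4 therefore applies. By (4), $H\preceq V$, so $\Lambda\le(\mu_n/\lambda)\cot\phi_*$ at episode $n$. The theorem follows with $C_0=2+2\kappa\cot^a\phi_*$. ∎

### A.4 Proof of Theorem 3

We use a standard perturbation fact of Levinson type (see Benzaid and Lutz, 1987), and include its proof.

**Lemma A.5 (Persistence of an Eigensolution).** *Let $Q_k$ and $Q$ be invertible real matrices, with $\|Q_k-Q\|_2$ decaying geometrically. If $Qv=rv$ with $r>0$, then some solution of $w_{k+1}=Q_kw_k$, $k\ge0$, satisfies $w_k=r^k(v+o(1))$.*

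*Proof of Lemma A.5.* Rescale so that $r=1$. Let $\Pi$ be the spectral projection of $Q$ for the eigenvalues of modulus less than 1. Then $Q^j\Pi$ decays geometrically in $j$, and $Q^{-j}(I-\Pi)$ grows at most polynomially. For large $k_0$, the right side of

$$w_k=v+\sum_{k_0\le j<k}Q^{k-1-j}\Pi(Q_j-Q)w_j-\sum_{j\ge k}Q^{k-1-j}(I-\Pi)(Q_j-Q)w_j$$

is therefore a contraction on bounded sequences $(w_k)_{k\ge k_0}$. Its fixed point solves the recursion, and both sums tend to zero. Invertibility extends the solution back to $k=0$. ∎

*Proof of Theorem 3.* Choose $\psi<\phi$ with $\frac\pi{4d}<\psi<\frac\pi{4d-4}$ and $z_0:=\alpha_d(\tan^2\psi)>a$. We first allow unbounded contexts and a general regularizer $V_0=W$.

**Construction.** For small $\varepsilon>0$, put

$$D_i=1+\varepsilon^{d+1-i},\qquad\tau_i=(-1)^i\tan\psi,\qquad D=\mathrm{diag}(D_i),\qquad J=\mathrm{diag}(\tau),$$

$$W=\sum_{k\ge1}D^{-k}\mathbf 1\mathbf 1^\top D^{-k}=\Big[\frac1{D_iD_j-1}\Big]_{ij}\succ0 .$$

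Stage $k=0,1,\dots$ consists of an imputed move with context $D^k\tau$, followed by a noiseless observed move with context $D^k\mathbf 1$. Before stage $k$,

$$V^{(k)}=D^kWD^k,\qquad F^{(k)}=J(V^{(k)}-W)J.$$

**Imputation ratio.** As $\varepsilon\to0$, the matrix $W$ rescaled to have unit diagonal tends to $I$. This rescaling commutes with $J$ and $D$. Also $D\to I$ and $J^2=\tan^2\psi\,I\prec\rho I$. Hence $JDWDJ\preceq\rho W$ for small $\varepsilon$. This gives $F^{(k+1)}\preceq\rho V^{(k)}$ for all $k$.

**Error recursion.** Let $\bar e=\bar\theta-\theta^*$, and let $\bar e_k$ be its value before stage $k$, so that $\bar e_0=-\theta^*$. An imputed move preserves $\bar e$, and a noiseless observed move preserves $\Psi\bar e$. Thus

$$\Psi^{(k+1)}\bar e_{k+1}=\big(\Psi^{(k)}+D^k\tau\tau^\top D^k\big)\bar e_k .$$

Put $w_k=D^k\bar e_k$ and $P_k=D^{-k}\Psi^{(k)}D^{-k}$. Then $P_k$ converges geometrically to $P=W+JWJ$, and

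$$w_{k+1}=Q_kw_k,\qquad Q_k=(DP_{k+1})^{-1}(P_k+\tau\tau^\top)\ \longrightarrow\ Q=(DP)^{-1}(P+\tau\tau^\top).$$

All these matrices are invertible.

**An eigenvalue of $Q$.** We have $Qv=D_1^zv$ exactly when $Y_\varepsilon(z)v=0$, where $Y_\varepsilon(z)=(D_1^zD-I)P-\tau\tau^\top$. Its entries are

$$Y_\varepsilon(z)_{ij}=\frac{D_1^zD_i-1}{D_iD_j-1}(1+\tau_i\tau_j)-\tau_i\tau_j .$$

As $\varepsilon\to0$, the fraction converges locally uniformly in $z$. The limit is $1$ for $j<i$, $0$ for $j>i$, $1/2$ for $i=j>1$, and $(1+z)/2$ for $i=j=1$.

Put $h=(1+\tan^2\psi)/2$. Then $Y_\varepsilon(z)\to Y^{(d)}+zhE_{11}$, where $Y^{(d)}$ is the $d\times d$ Toeplitz matrix with entries $1$ below the diagonal, $h\cos2\psi$ on it, and $-\tau_i\tau_j$ above it.

In $Y^{(d)}$, simultaneously subtract from each row $i\ge2$ the preceding row. Then simultaneously add to each column $j\ge2$ the preceding column. The result is

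$$h\begin{pmatrix}\cos2\psi&1&&\\1&2\cos2\psi&\ddots&\\&\ddots&\ddots&1\\&&1&2\cos2\psi\end{pmatrix}.$$

The Chebyshev recurrence gives $\det Y^{(d)}=h^d\cos(2d\psi)$. The lower right block of $Y^{(d)}$ is $Y^{(d-1)}$, so

$$\det Y_\varepsilon(z)\longrightarrow h^d\big[\cos(2d\psi)+z\cos((2d-2)\psi)\big].$$

The limit changes sign at $z_0$. Fix $\varepsilon$ so small that $Y_\varepsilon(z)$ is singular at some $z>a$ near $z_0$, while its lower right block of size $d-1$ is nonsingular. A null vector $v\neq0$ then has $v_1\ne0$.

By Lemma A.5, some $\theta^*\neq0$ gives $w_k=D_1^{zk}(v+o(1))$. The first coordinate of $\bar e_k$ is then $D_1^{(z-1)k}(v_1+o(1))$. Since $\lambda_{\min}(V^{(k)})$ is of order $D_1^{2k}$, there is $c'>0$ such that, for large $k$,

$$\|\bar e_k\|_2^2\ge c'\,\lambda_{\min}(V^{(k)})^{z-1}.\tag{8}$$

**Realization in CBB.** Map the contexts by $x\mapsto\sqrt\lambda\,W^{-1/2}x$, transform the parameter accordingly, and scale $\theta^*$ to unit norm. The regularizer becomes $\lambda I$, the ratio is unchanged, and (8) changes only by a constant.

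Realize a move with context $x$ by $n_x=\lceil\|x\|_2^2/\gamma\rceil$ episodes. For an observed move, every context is $x/\sqrt{Bn_x}$ and the action is always executed. For an imputed move, every context is $x/\sqrt{\gamma Bn_x}$ and the action is never executed. In the latter episodes $\bar\theta$ is constant, so the total update is exactly the imputed move. All contexts have norm at most 1, and (2) holds in every episode by monotonicity.

Stage $k$ starts after $O(D_d^{2k})$ episodes. Hence $\mu_n\ge n^c$ at the starts of all late stages, for some $c>0$. Since $z>a$, (8) proves part 1.

**A well-conditioned design.** Choose $\rho'\in(\rho_1,\rho)$ and $\iota\in(0,1)$ with $(\rho'+\iota)/(1-\iota)\le\rho$. Take the construction above for $\rho'$, and put $r=D_1^z>1$.

The eigenvector satisfies $(rD-I)Pv=\tau(\tau^\top v)$. The left side is nonzero, so $\tau^\top v\ne0$ and $(Pv)_d\ne0$. Since $\Psi^{(k)}\bar e_k=D^kP_kw_k$ and $\|\Psi^{(k)}\|_2=O(D_d^{2k})$, there is $c''>0$ such that, for large $k$,

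$$\|\Psi^{(k)}\bar e_k\|_2^2\big/\|\Psi^{(k)}\|_2\ge c''r^{2k}.\tag{9}$$

Change coordinates so that the construction starts at $\Psi=I$. This affects only $c''$.

A *cycle* consists of $k$ stages followed by observed moves with total Gram matrix $\Gamma I-\Psi^{(k)}$, where $\Gamma=\|\Psi^{(k)}\|_2/\iota$. It ends with

$$\Psi=\Gamma I,\qquad F\preceq\Psi^{(k)}\preceq\iota\Psi,\qquad\|\bar e\|_\Psi^2=\|\Psi^{(k)}\bar e_k\|_2^2/\Gamma .$$

By (9), we can fix $k$ so that a cycle at least doubles $\|\bar e\|_\Psi^2$.

The evolution of $(\Psi,\bar e)$ is linear in $\bar e$ and does not depend on how $\Psi$ splits into $V$ and $F$. We can therefore repeat the cycle. In cycle $j=0,1,\dots$, scale the contexts by $\sqrt{\lambda\Gamma^j}$ and rotate them to align the direction of $\bar e_0$ with the current error.

In a cycle's own coordinates, the imputed Gram matrix inherited from earlier cycles is at most $\iota I$. Compared with the first cycle, it is added to $F$ and subtracted from $V$. The ratio is thus at most $(\rho'+\iota)/(1-\iota)\le\rho$.

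Realized as above, cycle $j$ takes order $\Gamma^j$ episodes. Hence all eigenvalues of $\Psi_n$, and so of $V_n$, are of order $n$. After $j$ cycles, $\|\bar e\|_2^2\ge(2/\Gamma)^j$. This proves part 2 for any $0<c<\log2/\log\Gamma$.

**Noise.** For deterministic contexts and actions, $\bar\theta_n$ is linear in the rewards. Its mean is the noiseless trajectory, and Jensen's inequality gives the final assertion. ∎

### A.5 Proof of Corollary 1

*Proof of Corollary 1.* For every action and $n\le N$, we have $\log\det(V_n/\lambda)\le\mathcal L$. Apply Theorem 1 to each action with $\Theta_0=\pi/6$ and failure probability $\delta/M$. With probability at least $1-\delta$, for all $n\le N$, $A$ and $s$,

$$|\langle\bar\theta_{n,A}-\theta_A^*,s\rangle|\le\omega\|s\|_{\Psi_{n,A}^{-1}}.$$

By optimism and $\Psi_{n,A}\succeq V_{n,A}$, executing $A$ at $s$ incurs regret at most $\min\{2,\ 2\omega\|s\|_{V_{n,A}^{-1}}\}$.

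Call a pair $(n,A)$ *bad* if $\det V_{n+1,A}>2\det V_{n,A}$. There are at most $M\mathcal L/\log2$ bad pairs, and each costs at most $2B$. Together they cost at most $3BM\mathcal L$.

For any other pair, the eigenvalues of $V_n^{-1}S_n^\top S_n$ lie in $[0,1]$. Since $x\le2\log(1+x)$ on this interval,

$$\mathrm{tr}(V_n^{-1}S_n^\top S_n)\le2\log\frac{\det V_{n+1}}{\det V_n}.$$

The sum of $\|s\|_{V_{n,A}^{-1}}^2$ over the steps of these pairs is therefore at most $2M\mathcal L$. By the Cauchy–Schwarz inequality, their regret is at most $2\omega\sqrt{2MT\mathcal L}$. ∎
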